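\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bP}{\mathbf P}
\newcommand{\bC}{\mathbf C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mass}{mass}

\title{Sharp Penalty Thresholds for Supervised Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised optimal transport (sOT) moves the largest possible mass at the least cost when some couplings are forbidden. Cang, Nie and Zhao proved that sOT and its barycenter problem coincide with $l^1$ penalized problems once the penalty exceeds a threshold, which they did not evaluate. We determine the worst-case order of this threshold for their truncated squared Euclidean cost, on $N$ points of a fixed cube in $\mathbb R^d$. For $d\ge2$ it is $\Theta(N^{(d-1)/(d+1)})$ for sOT and for barycenters of two marginals, and $2^{\Theta(N)}$ for barycenters of three or more. On the line it is bounded independently of $N$ and of the number of marginals. Below the threshold, sOT with penalty $\gamma$ loses a fraction $O(\gamma^{-(d+1)/(d-1)})$ of the transportable mass, uniformly in $N$, and this exponent is optimal. We also find the exact range of weights for the reverse and portion selection mechanism.
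\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two measures through their cheapest coupling. Several variants relax the requirement that all mass be moved. Partial transport prescribes the transported mass, or equivalently pays a reward for each transported unit \cite{CM}, and it has a multi-marginal and barycenter version \cite{KP}. Other variants restrict where mass may go. For costs that forbid long displacements, optimal maps are studied in \cite{JS} and continuity of the total cost in \cite{LPZ}.

Supervised optimal transport (sOT), introduced by Cang, Nie and Zhao \cite{CNZ} and extended to the Gromov--Wasserstein setting in \cite{CWZ}, has both features. The cost matrix has infinite entries, and one maximizes the transported mass before minimizing the cost. The algorithms of \cite{CNZ} rest on an equivalence theorem: sOT and the sOT barycenter problem can be replaced by a single minimization with an $l^1$ penalty of sufficiently large weight $\gamma$ \cite[Lemma 2.2 and Theorem 4.1]{CNZ}.

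That theorem does not say how large $\gamma$ must be, and in \cite{CNZ} the value is found by trial. If no entry is infinite, a penalty of the order of the largest cost suffices. With infinite entries, the classical augmenting path argument \cite{AMO} gives a bound linear in the number $N$ of points. It also covers barycenters of two marginals, but barycenters of three or more are not minimum-cost flow problems \cite{LHCCJ}. Recently, Moameni and Temgoua \cite{MT} derived explicit multipliers for support constraints from a linear error bound, for couplings with both marginals prescribed. We know of no earlier result giving the order of the sOT threshold for a geometric cost.

Here we determine this order for the cost used in all the experiments of \cite{CNZ}, the squared Euclidean distance truncated at a radius $r$. For points in $[0,L]^d$, with $d$, $r$, $L\ge4r$ and the number $J$ of marginals fixed, the worst-case threshold is as follows.
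\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & $d=1$ (Theorem \ref{thm:line}) & $d\ge2$\\ \hline
sOT & $\Theta(1)$ & $\Theta(N^{(d-1)/(d+1)})$ (Theorem \ref{thm:sot})\\
barycenter, $J=2$ & $\Theta(1)$ & $\Theta(N^{(d-1)/(d+1)})$ (Theorem \ref{thm:two})\\
barycenter, $J\ge3$ & $\Theta(1)$ & $2^{\Theta(N)}$ (Theorem \ref{thm:three})
\end{tabular}
\end{center}
All constants are explicit. The linear bound thus drops to $N^{1/3}$ in the plane and to $N^{1/2}$ in color space. The main ingredient is a packing estimate for the backward arcs of a shortest augmenting path. It also gives the sharp rate, independent of $N$, at which the penalized problem recovers the maximal mass.

Finally, we strengthen the reverse and portion selection mechanism \cite[Theorem 4.2]{CNZ}, which was proved as a limit in the weights for one configuration of supports without blocked mass. We treat arbitrary separated marginals on a mesh and all positive weights.

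\section{Supervised optimal transport}

In this section, we define the threshold and find its order for sOT in dimension $d\ge2$.

\subsection{Definition of sOT and of the threshold}

Let $0<r\le L$. The rows and columns of all matrices are indexed by sets $Z,X\subset[0,L]^d$ of sizes $n,m\le N$, and nonnegative vectors are identified with measures on these sets. The cost matrix is
\[
C_{zx}=\begin{cases}|z-x|^2,&|z-x|\le r,\\ \infty,&|z-x|>r.\end{cases}
\]
A pair is \emph{admissible} if its cost is finite. Given $\ba\in\mathbb R_+^n$ and $\bb\in\mathbb R_+^m$, a \emph{plan} is a matrix $\bP\ge0$, supported on admissible pairs, with $\bP\one\le\ba$ and $\bP^T\one\le\bb$. We put $\mass(\bP)=\langle\bP,\one\rangle$ and $\cost(\bP)=\langle\bP,\bC\rangle$. The largest mass of a plan is denoted by $\bar\theta$ and is always assumed positive.

The sOT problem is to minimize the cost among plans of mass $\bar\theta$. The \emph{penalized problem} is to minimize, over all plans,
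\begin{equation}\label{eq:pen}
\cost(\bP)+\gamma\big(\|\ba-\bP\one\|_1+\|\bb-\bP^T\one\|_1\big)
=\cost(\bP)-\kappa\mass(\bP)+\text{const},\qquad \kappa=2\gamma .
\end{equation}
Let $V(\theta)$ be the least cost of a plan of mass $\theta\in[0,\bar\theta]$. The plans form a polytope, so $V$ is convex and piecewise linear, and its breakpoints are masses of vertices. We write $V'$ for the right derivative and call the last slope of $V$ the \emph{threshold} $\kappa^*$.

A plan of mass $\theta$ solves \eqref{eq:pen} exactly when its cost is $V(\theta)$ and $\theta$ minimizes $V(\theta)-\kappa\theta$. Hence \emph{the two problems have the same solutions if and only if $\kappa>\kappa^*$}. By convexity, any plan of mass less than $\bar\theta$ gives
\begin{equation}\label{eq:chord}
\kappa^*\ge\frac{V(\bar\theta)-\cost(\bP)}{\bar\theta-\mass(\bP)} .
\end{equation}

For $d\ge2$ we use the notation
\[
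\alpha=\frac{d-1}{d+1},\qquad \Lambda=(rL^d)^{2/(d+1)},\qquad \Phi(t)=\min\{r^2t,\ \Lambda t^\alpha\}.
\]
Note that $\Lambda\ge r^2$, and that $\Phi(t)=\Lambda t^\alpha$ for $t\ge(L/r)^d$.

\subsection{Equivalent sOT formulations}

We need three lemmas. Call a sequence $(u_i,v_i)_{i=1}^q$ of pairs of points of $[0,L]^d$ \emph{triangular} if
\[
|u_i-v_i|\le r\quad\text{for all }i,\qquad |u_i-v_l|>r\quad\text{for all }i<l .
\]
Its \emph{slacks} are $s_i=r^2-|u_i-v_i|^2$. Such a sequence can be arbitrarily long, but few of its slacks can be large. The proof uses cells of size $\sqrt s$ to resolve a depth $s$, an idea from the approximation of convex bodies \cite{BI,Dudley}. Sequences with the opposite inequalities define the scatter dimension; see \cite{BP}.

\begin{lemma}\label{lem:pack}
Let $d\ge2$. For a triangular sequence of length $q$ and $0<s\le r^2$,
\[
\#\{i:s_i\ge s\}\le rL^d\Big(\frac{16d}{s}\Big)^{(d+1)/2},\qquad\text{and}\qquad
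\sum_{i=1}^q s_i\le48d\,\Lambda q^\alpha .
\]
\end{lemma}

\begin{proof}
Divide $[0,L]^d$ into $k^d$ equal cubes, where $k=\lceil L\sqrt{2d/s}\,\rceil\le3L\sqrt{d/s}$. Fix one cube, with center $w$. Consider the indices with $s_i\ge s$ whose midpoint $m_i=(u_i+v_i)/2$ lies in this cube. They satisfy $|m_i-w|^2\le s/8$, so
\begin{align*}
\sigma_i&:=|v_i-w|^2+|u_i-w|^2=\tfrac12|u_i-v_i|^2+2|m_i-w|^2\le\tfrac12r^2-\tfrac14s,\\
t_i&:=|v_i-w|^2-|u_i-w|^2=2\langle m_i-w,v_i-u_i\rangle,\qquad |t_i|\le r\sqrt{s/2}.
\end{align*}
For two such indices $i<l$,
\[
r^2<|u_i-v_l|^2\le2|u_i-w|^2+2|v_l-w|^2=\sigma_i-t_i+\sigma_l+t_l\le r^2-\tfrac12s+t_l-t_i .
\]
Thus $t_l-t_i>s/2$, and the cube accounts for at most $1+2\sqrt2\,r/\sqrt s\le4r/\sqrt s$ indices. Multiplying by $k^d$ and using $4(3\sqrt d)^d\le(4\sqrt d)^{d+1}$ proves the first bound.

It follows that the $i$-th largest slack is at most $16d\Lambda i^{\alpha-1}$. The second bound holds because $\sum_{i\le q}i^{\alpha-1}\le q^\alpha/\alpha\le3q^\alpha$.
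\end{proof}

The next lemma shows that this order is attained, even when each pair must be linked to the following one.

\begin{lemma}\label{lem:chain}
Let $d\ge2$, $L\ge2r$ and $N\ge1$. There is a triangular sequence $(u_i,v_i)_{i=1}^N$ with $|u_i-v_i|=r$ for all $i$ and
\[
|u_{i+1}-v_i|^2\le r^2-\frac{\Phi(N)}{3N},\qquad 1\le i<N .
\]
\end{lemma}

\begin{proof}
Define $h>0$ by $9h^2=\Phi(N)/N$, that is, $3h=\min\{r,(rL^d/N)^{1/(d+1)}\}$. Put $\tau=4h^2/r$ and $H=\sqrt{r^2-4h^2}$. Then $\tau<r$ and $r-H=4h^2/(r+H)<\tau$.

Consider the points $(p,t)$ with $p\in3h\mathbb Z^{d-1}\cap[0,L]^{d-1}$ and $t\in\tau\mathbb Z\cap[0,L-r]$. Their number is at least
\[
\Big(\frac L{3h}\Big)^{d-1}\frac{Lr}{8h^2}\ge\frac{rL^d}{(3h)^{d+1}}\ge N .
\]
List them as $u_1,u_2,\dots$, one level $t$ after another in increasing order. On the first level follow a Hamiltonian path of the grid, and reverse the direction of this path on each new level. If $u_i=(p,t)$ is followed by $(p',t)$ on the same level, put $v_i=((p+2p')/3,\,t+H)$. If $u_i$ is the last point of its level, put $v_i=(p,t+r)$.

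In the first case, the horizontal distance from $v_i$ is $2h$ to $p$, $h$ to $p'$, and at least $3h$ to any other grid point. Hence $|u_i-v_i|=r$ and $|u_{i+1}-v_i|^2=r^2-3h^2$, while the earlier points of the same level are farther than $r$ from $v_i$. Points of lower levels are at vertical distance at least $H+\tau>r$.

In the second case, $|u_i-v_i|=r$ and every earlier point is farther than $r$ from $v_i$. Moreover $|u_{i+1}-v_i|^2=(r-\tau)^2\le r^2-r\tau=r^2-4h^2$.

Since $3h^2=\Phi(N)/(3N)$, the first $N$ pairs have the required properties.
\end{proof}

We state the upper bound in a form that will also apply to barycenters. Let $g\in\{1,2\}$, and let $Y_0,\dots,Y_g\subset[0,L]^d$ have at most $N$ points each. Regard them as disjoint layers of vertices. A source is joined to $Y_0$, and $Y_g$ to a sink, by arcs of zero cost and finite capacity. Whenever $u\in Y_{j-1}$, $v\in Y_j$ and $|u-v|\le r$, there is an arc $u\to v$ of infinite capacity and cost $\lambda_j|u-v|^2$. Here $\lambda_j>0$ and $\sum_j\lambda_j=1$. For $g=1$, $Y_0=Z$, $Y_1=X$ and capacities $\ba,\bb$, the flows are exactly the sOT plans.

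\begin{lemma}\label{lem:flow}
Let $d\ge2$. In this network let $V(\theta)$ be the least cost of a flow of value $\theta$, and let $\bar\theta$ be the maximal value. Then
\[
V'(\theta)\le100d\,\Phi\Big(\min\Big\{N,\frac{\bar\theta}{\bar\theta-\theta}\Big\}\Big),\qquad0\le\theta<\bar\theta .
\]
\end{lemma}

\begin{proof}
Denote the minimum in the statement by $M$, so that $M\ge1$. Let $f$ be a cheapest flow of value $\theta$.

Step I. We choose a short augmenting path, as in the argument of Hopcroft and Karp \cite{HK}. Consider a simple path from source to sink in the residual network of $f$. If it has $q_j$ backward arcs from $Y_j$ to $Y_{j-1}$, then it has $q_j+1$ forward arcs from $Y_{j-1}$ to $Y_j$. In particular $q_j+1\le N$. Choose the path so that $q=\sum_jq_j$ is minimal.

Let $\bar f$ be a maximal flow. By flow decomposition \cite{AMO}, $\bar f-f$ is a sum of residual cycles and simple augmenting paths. The paths have total weight $\bar\theta-\theta$, and they traverse each arc $e$ backward with total weight at most $f(e)$. The sum of $f(e)$ over the arcs between layers is $g\theta$. Therefore $q(\bar\theta-\theta)\le2\theta$, that is, $q+2\le2\bar\theta/(\bar\theta-\theta)$. We conclude that
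\begin{equation}\label{eq:q}
q_j+1\le2M .
\end{equation}

Step II. We bound the cost of this path. Fix $j$, and list its backward arcs from $Y_j$ to $Y_{j-1}$ in order as $v_i\to u_i$, $1\le i\le q_j$. Put $s_i=r^2-|u_i-v_i|^2$. The arcs between these two layers contribute at most $\lambda_jS_j$ to the cost, where
\[
S_j=(q_j+1)r^2-\sum_i|u_i-v_i|^2=r^2+\sum_is_i .
\]
By \eqref{eq:q}, $S_j\le2r^2M$.

Suppose that $l\ge i+2$ and $|u_i-v_l|\le r$. The arc $u_i\to v_l$ has infinite capacity, so it can replace the part of the path between $u_i$ and $v_l$. This removes the backward arc $v_{i+1}\to u_{i+1}$ and contradicts the minimality of $q$. Hence the pairs $(u_i,v_i)$ of odd index form a triangular sequence, and so do those of even index. By \eqref{eq:q} each sequence has length at most $M$. Lemma \ref{lem:pack} gives
\[
S_j\le r^2+96d\Lambda M^\alpha\le100d\Lambda M^\alpha .
\]
The path therefore costs at most $100d\,\Phi(M)$. Sending a small amount $\epsilon$ along it yields $V(\theta+\epsilon)\le V(\theta)+100d\,\Phi(M)\epsilon$.
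\end{proof}

\begin{theorem}\label{thm:sot}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Every sOT instance has $\kappa^*\le100d\,\Phi(N)$. In particular, sOT and \eqref{eq:pen} have the same solutions whenever
\[
\gamma>50d\,(rL^d)^{2/(d+1)}N^{(d-1)/(d+1)} .
\]
If $L\ge2r$, then for every $N$ there is an instance with unit masses and $\kappa^*\ge\Phi(N)/3$.
\item[(ii)] For every $\kappa>0$, the mass $\theta$ of any solution of \eqref{eq:pen} satisfies
\begin{equation}\label{eq:loss}
1-\frac\theta{\bar\theta}\le\Big(\frac{100d\Lambda}{\kappa}\Big)^{(d+1)/(d-1)} .
\end{equation}
If $L\ge2r$ and $\kappa\ge r^2(L/r)^d$, there is an instance in which every solution has $1-\theta/\bar\theta\ge\frac12(\Lambda/(3\kappa))^{(d+1)/(d-1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step I. The upper bound in (i) is contained in Lemma \ref{lem:flow}. If a solution of \eqref{eq:pen} has mass $\theta<\bar\theta$, then
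\[
\kappa\le V'(\theta)\le100d\Lambda(1-\theta/\bar\theta)^{-\alpha},
\]
which is \eqref{eq:loss}.

Step II. Take the sequence of Lemma \ref{lem:chain}, and let $\ba=\sum_i\delta_{u_i}$ and $\bb=\sum_i\delta_{v_i}$. The $u_i$ are distinct by triangularity, and so are the $v_i$. The point $u_i$ can be coupled only with $v_1,\dots,v_i$. By induction on $i$, the only plan of mass $N$ couples each $u_i$ with $v_i$. Thus $\bar\theta=N$ and $V(N)=Nr^2$. Applying \eqref{eq:chord} to the plan that couples $u_{i+1}$ with $v_i$ for all $i<N$, we get
\[
\kappa^*\ge r^2+(N-1)\frac{\Phi(N)}{3N}\ge\frac{\Phi(N)}3 .
\]

For (ii), put $N_0=(3\kappa/\Lambda)^{1/\alpha}\ge(L/r)^d$ and use this instance with $N=\lfloor N_0\rfloor+1\le2N_0$. Then $\kappa^*\ge\Lambda N^\alpha/3>\kappa$. The plans form a bipartite matching polytope, whose vertices are integral, so $V$ has slope $\kappa^*$ on all of $[N-1,N]$. Every solution of \eqref{eq:pen} therefore has $\theta\le N-1$, and $1-\theta/\bar\theta\ge1/(2N_0)$.
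\end{proof}

\begin{remark}
For $L\ge2r$, part (i) determines the worst-case threshold within a factor $300d$, simultaneously in $N$, $r$ and $L$. In (ii), direct comparison with a maximal plan gives only $1-\theta/\bar\theta\le r^2/\kappa$. The true worst-case rate is $\kappa^{-3}$ in the plane and $\kappa^{-2}$ in three dimensions.
\end{remark}

\section{sOT barycenter}

Let $J\ge2$, let $\bb_1,\dots,\bb_J\in\mathbb R_+^m$, and let $\lambda_1,\dots,\lambda_J$ be positive weights with sum one. A \emph{plan} is now a family $\bP=(\bP_j)_j$ of nonnegative matrices, supported on admissible pairs, with
\[
\bP_1\one=\dots=\bP_J\one=:\ba,\qquad \bP_j^T\one\le\bb_j .
\]
Its mass is $\|\ba\|_1$ and its cost is $\sum_j\lambda_j\langle\bP_j,\bC\rangle$. An \emph{sOT barycenter} is the vector $\ba$ of a cheapest plan of maximal mass. The penalized problem of \cite[Theorem 4.1]{CNZ} minimizes
\[
\cost(\bP)+\frac\gamma J\sum_j\|\bb_j-\bP_j^T\one\|_1=\cost(\bP)-\kappa\mass(\bP)+\text{const},\qquad\kappa=\gamma .
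\]
We define $\bar\theta$, $V$ and $\kappa^*$ as before. Again the two problems have the same solutions exactly when $\kappa>\kappa^*$, and \eqref{eq:chord} holds.

We will also use the standard multi-marginal description. The plans are exactly the families of $(z,x_j)$-marginals of measures $\pi$ on tuples $(z,x_1,\dots,x_J)$, where each $(z,x_j)$ is admissible and the $x_j$-marginal of $\pi$ is at most $\bb_j$. Given a plan, one can take $\pi=a_z^{1-J}\prod_j(\bP_j)_{zx_j}$ on the rows with $a_z>0$.

\subsection{Two marginals}

\begin{theorem}\label{thm:two}
Let $d\ge2$ and $J=2$. For all weights, $\kappa^*\le100d\,\Phi(N)$ and \eqref{eq:loss} holds. If $L\ge4r$ and $N\ge2$, there is an instance with $\kappa^*\ge\Phi(N)/36$ for all weights.
\end{theorem}

\begin{proof}
The plans are the flows through the layers $X,Z,X$ with capacities $\bb_1$ and $\bb_2$; compare \cite{LHCCJ}. The upper bounds follow from Lemma \ref{lem:flow} as before.

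For the lower bound, apply Lemma \ref{lem:chain} with radius $2r$ and length $M=\lfloor N/2\rfloor\ge N/3$. Write $\tilde\Phi\ge\Phi$ for the function $\Phi$ at radius $2r$. Let $\bb_1=\sum_i\delta_{u_i}$ and $\bb_2=\sum_i\delta_{v_i}$, and let $Z$ consist of the midpoints of the pairs $(u_i,v_i)$ and $(u_{i+1},v_i)$. Then $\bar\theta=M$.

A plan of mass $M$ induces a coupling of $\bb_1$ and $\bb_2$ with displacements at most $2r$. This coupling must pair $u_i$ with $v_i$. These points are at distance $2r$, so both are at distance $r$ from the row that joins them, and $V(M)=Mr^2$. Joining $u_{i+1}$ to $v_i$ through their midpoint gives a plan of mass $M-1$, whose cost per unit is at most $r^2-\tilde\Phi(M)/(12M)$. By \eqref{eq:chord},
\[
\kappa^*\ge r^2+(M-1)\frac{\tilde\Phi(M)}{12M}\ge\frac{\tilde\Phi(M)}{12}\ge\frac{\Phi(N)}{36}.\qedhere
\]
\end{proof}

\subsection{Three or more marginals}

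With a third marginal, the constraints can double a perturbation. Repeated doubling is a familiar way of producing large coefficients in linear programs, used for instance for three-way transportation polytopes \cite{DO}. The task here is to realize it by disks of one radius in a bounded part of the plane, with the costs dictated by the geometry.

\begin{theorem}\label{thm:three}
Every barycenter instance has $\kappa^*\le r^2(Jm+1)J^{Jm/2}$. If $d\ge2$, $J\ge3$, $L\ge2r$ and $N\ge24$, there is an instance, with all entries of the $\bb_j$ in $\{0,1,2\}$, such that for all weights
\[
\kappa^*\ge\frac{r^2\,2^{N/6}}{8N^2}.
\]
\end{theorem}

\begin{proof}
Step I. The upper bound is a standard determinant estimate. In the variables $\pi$ and slack variables, $V(\theta)$ is the value of a linear program with $Jm$ capacity equations and one mass equation. Its matrix has full row rank, and its costs lie in $[0,r^2]$. Take $\theta$ in the interior of the last linear piece of $V$. In an optimal basic dual solution, the multiplier of the mass equation is a subgradient of $V$ at $\theta$, so it equals $\kappa^*$.

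By Cramer's rule, $\kappa^*=\det B'/\det B$, where $B$ is the integral basis matrix and $B'$ is obtained by replacing its mass row by the costs. Expand $\det B'$ along this row. Each of the $Jm+1$ minors has $Jm$ columns, with entries in $\{0,1\}$ and at most $J$ ones per column. Hadamard's inequality bounds it by $J^{Jm/2}$.

Step II. We construct the instance in the plane. It is enough to define $\bb_1,\bb_2,\bb_3$ and set $\bb_j=\bb_3$ for $j>3$. Let $k=\lfloor N/6\rfloor-1\ge3$ and $h=r/(4k+4)\le r/16$. The rows are
\[
z_p=\Big(hp,\ \frac{h^2t_p}{2r}\Big),\quad 0\le p\le4k,\qquad
t_p=\begin{cases}-3,&p\equiv1\pmod4,\\0,&\text{otherwise.}\end{cases}
\]
The columns have the form $x=\big(h\xi,\ e(r-h^2c/(2r))\big)$ with $e=\pm1$. For each $i=0,\dots,k$ we take the six columns below. Each carries mass in just one of $\bb_1,\bb_2,\bb_3$.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{cc|ccc|l|l}
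\text{marginal}&\text{mass}&\xi-4i&c&e&\text{admissible rows }p&\text{values of }\sigma\\ \hline
\bb_1&1&-1/2&1&+&4i-1,\ 4i&3/4,\ 3/4\\
\bb_1&1&2&1/2&-&4i+1,\ 4i+2&5/2,\ 1/2\\
\bb_2&1&0&1/2&-&4i,\ 4i+1&1/2,\ 5/2\\
\bb_2&2&5/2&1&+&4i+2,\ 4i+3&3/4,\ 3/4\\
\bb_3&2&3/2&3&+&4i,\ 4i+2,\ 4i+3&3/4,\ 11/4,\ 3/4\\
\bb_3&1&1&1/2&-&4i+1&7/2
\end{array}
\]
Indices outside $[0,4k]$ are ignored. There are $4k+1$ rows and $6k+6\le N$ columns. They lie in an $r\times2r$ rectangle, which we translate into the cube.

To verify the admissible rows, expand
\begin{equation}\label{eq:dist}
|z_p-x|^2=r^2-h^2\sigma+E,\qquad \sigma=c+et_p-(p-\xi)^2,\qquad E=\frac{h^4(c+et_p)^2}{4r^2}.
\end{equation}
Since $|c+et_p|\le4$, we have $0\le E\le h^2/64$. Substitution gives the tabulated values $\sigma\ge1/2$ for the listed rows, and $\sigma\le-1/4$ for all other rows. So exactly the listed pairs are admissible.

Step III. For each $j$, every row has exactly one admissible column in the support of $\bb_j$. A plan is therefore determined by $\ba=(a_p)\ge0$. With $a_p=0$ outside $[0,4k]$, the constraints are
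\begin{gather}
a_{4i-1}+a_{4i}\le1,\qquad a_{4i+1}+a_{4i+2}\le1,\label{eq:c1}\\
a_{4i}+a_{4i+1}\le1,\qquad a_{4i}+a_{4i+2}+a_{4i+3}\le2 .\label{eq:c2}
\end{gather}
The remaining two lines of the table are implied by \eqref{eq:c1}, which gives $a_p\le1$.

The $2k+1$ nonempty constraints in \eqref{eq:c1} partition the rows, so the mass is at most $2k+1$. If it equals $2k+1$, all of them are tight, and in particular $a_0=1$. For $i<k$, the equality $a_{4i}=1$ then forces, in turn,
\[
a_{4i+1}=0,\qquad a_{4i+2}=1,\qquad a_{4i+3}=0,\qquad a_{4i+4}=1 .
\]
The indicator $\ba^*$ of the even indices is feasible, so it is the unique plan of maximal mass.

Define $\mathbf w$ by $w_{4k}=-2^k$ and
\[
(w_{4i},w_{4i+1},w_{4i+2},w_{4i+3})=2^i(-1,1,-1,2),\qquad0\le i<k .
\]
Every left-hand side in \eqref{eq:c1}--\eqref{eq:c2} is nonpositive at $\mathbf w$, and $\ba^*+2^{-k}\mathbf w\ge0$. Hence $\ba^*+2^{-k}\mathbf w$ is a plan. Also $\sum_pw_p=-1$ and $\|\mathbf w\|_1\le6\cdot2^k$.

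Let $\sigma_j(p)$ be the value of $\sigma$ for row $p$ and its column in $\bb_j$. It depends only on $p$ modulo $4$. By the table, $-\sigma_j(0)+\sigma_j(1)-\sigma_j(2)+2\sigma_j(3)$ equals $11/4$, $11/4$ and $3/2$ for $j=1,2,3$, and $\sigma_j(0)\le3/4$. Thus, for every $j$,
\[
\sum_pw_p\sigma_j(p)\ge\tfrac32(2^k-1)-\tfrac34\,2^k\ge2^{k-1}.
\]
Now \eqref{eq:chord} and \eqref{eq:dist}, applied to $\ba^*+2^{-k}\mathbf w$, give
\[
\kappa^*\ge r^2+2^{k-1}h^2-6\cdot2^k\frac{h^2}{64}\ge2^{k-2}h^2=\frac{r^2\,2^{k-6}}{(k+1)^2}.
\]
The claim follows from $N/6-2\le k\le N/6-1$.
\end{proof}

\subsection{Special case in which $d=1$}

On the line, the order structure removes the dependence on both $N$ and $J$. We treat sOT at the same time, as the case $J=1$, $\lambda_1=1$, with an additional capacity on the rows.

A \emph{monotone plan} of mass $\theta$ is a vector $A(t)=(z(t),x_1(t),\dots,x_J(t))$ of nondecreasing right-continuous step functions on $[0,\theta)$, with values in $Z\times X^J$, such that
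\begin{equation}\label{eq:mono}
z\le x_j+r,\qquad x_j\le z+r,\qquad |\{t:x_j(t)=x\}|\le(\bb_j)_x\quad(x\in X).
\end{equation}
For sOT we also require $|\{t:z(t)=z\}|\le a_z$. The image of Lebesgue measure under $A$ is a plan of cost $\int c(A(t))\,dt$, where $c(z,x_1,\dots,x_J)=\sum_j\lambda_j(z-x_j)^2$.

Conversely, the quantile functions of the row and column marginals of any plan form a monotone plan of no greater cost. Indeed, the quantile coupling is optimal for every cost $\varphi(z-x)$ with $\varphi$ finite and convex \cite[Section 2.2]{San}. Apply this to $\varphi(s)=s^2+K(|s|-r)_+$ and let $K\to\infty$.

\begin{theorem}\label{thm:line}
Let $d=1$. For sOT, and for the barycenter problem with any $J$ and any weights,
\[
\kappa^*\le r(2L-r).
\]
For sOT this bound is the supremum of $\kappa^*$ over all instances. For the barycenter problem with given $J$, given weights and $L>2r$, the supremum is at least $r(L-r)$.
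\end{theorem}

\begin{proof}
Step I. Let $0<\theta<\bar\theta$, and let $A$ be a monotone plan of mass $\theta$ and cost $V(\theta)$. Write $A=S_i$ on $[t_{i-1},t_i)$, where $0=t_0<\dots<t_q=\theta$. Take $\epsilon>0$ smaller than $\bar\theta-\theta$ and than every $t_i-t_{i-1}$. Let $B$ be any monotone plan of mass $\theta+\epsilon$. Extend all coordinates of $A$ by $-\infty$ for $t<0$ and by $+\infty$ for $t\ge\theta$. Define, coordinatewise,
\[
D(t)=\max\big\{A(t-\epsilon),\ \min\{B(t),A(t)\}\big\},\qquad0\le t<\theta+\epsilon .
\]

We claim that $D$ is a monotone plan. It is finite and nondecreasing, and the first two inequalities in \eqref{eq:mono} are preserved by coordinatewise minima and maxima. For the capacities, note that the level set $\{f=x\}$ of a nondecreasing function has length $|\{f\le x\}|-|\{f<x\}|$. For the minimum of two such functions, each of these two terms is the maximum of the corresponding terms. For their maximum, each is the minimum. In both cases the new level set is no longer than the longer of the two original ones. This proves the claim.

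Step II. We have $D=S_i$ on $[t_{i-1}+\epsilon,t_i)$. Writing $T_i=D(t_i+u)$ for $0\le u<\epsilon$, we obtain
\begin{equation}\label{eq:diff}
V(\theta+\epsilon)-V(\theta)\le\int_0^\epsilon\Big(\sum_{i=0}^qc(T_i)-\sum_{i=1}^qc(S_i)\Big)du .
\end{equation}
For each $u$, the definition of $D$ gives the coordinatewise chain
\[
(0,\dots,0)\le T_0\le S_1\le T_1\le\dots\le S_q\le T_q\le(L,\dots,L).
\]
Fix $j$, and let $G_0,\dots,G_{2q+2}$ be the values of $|z-x_j|$ along this chain. Then $G_0=G_{2q+2}=0$, $\sum_l|G_{l+1}-G_l|\le2L$, and $\rho:=\max_lG_l\le r$.

Both $G^2$ and $\psi(G)=2\rho G-G^2$ are nondecreasing on $[0,\rho]$, and their sum is $2\rho G$. The sequence $\psi(G_l)$ goes from $0$ to $\rho^2$ and back, so its variation is at least $2\rho^2$. Therefore
\begin{align*}
\sum_{l\text{ odd}}G_l^2-\sum_{l\text{ even}}G_l^2
&\le\frac12\sum_l|G_{l+1}^2-G_l^2|\\
&=\rho\sum_l|G_{l+1}-G_l|-\frac12\sum_l|\psi(G_{l+1})-\psi(G_l)|\\
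&\le2\rho L-\rho^2\le r(2L-r).
\end{align*}
Averaging with the weights $\lambda_j$ bounds the integrand in \eqref{eq:diff}. Hence $V'(\theta)\le r(2L-r)$.

Step III. For sOT with $L=r$, a single pair at distance $r$ attains the bound. For $L>r$, put unit masses at $u_i=(i-1)h$ and at $v_i=u_i+r$, $1\le i\le M$, where $h=(L-r)/(M-1)\le r$. The argument of Theorem \ref{thm:sot} gives
\[
\kappa^*\ge r^2+(M-1)(2rh-h^2)\longrightarrow r(2L-r)\qquad(M\to\infty).
\]
For barycenters take $h=(L-2r)/(M-1)$ and $v_i=u_i+2r$. Use the construction of Theorem \ref{thm:two}, with $\bb_j=\bb_2$ for $j\ge3$. It gives $\kappa^*\ge r^2+(M-1)(rh-h^2/4)\to r(L-r)$.
\end{proof}

\subsection{Reverse and portion selection mechanism}

Let $d=1$, $J=2$, $Z=X=h\mathbb Z\cap[0,L]$ and $r\in h\mathbb Z$. Assume that the support of $\bb_1$ lies strictly to the left of the support of $\bb_2$. The two masses may differ, and part of each may be blocked.

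Let $\beta_1$ be the rightmost portion of $\bb_1$ of mass $\bar\theta$, and let $\beta_2$ be the leftmost portion of $\bb_2$ of mass $\bar\theta$. Denote their quantile functions on $[0,\bar\theta)$ by $x(t)$ and $y(t)$, and put $\ell=\min_t(y(t)-x(t))$.

\begin{theorem}\label{thm:reverse}
Under these assumptions,
\[
\bar\theta=\min_{s\in\mathbb R}\big\{\bb_1((s,\infty))+\bb_2((-\infty,s+2r])\big\}.
\]
For all weights, every solution transports exactly $\beta_1$ and $\beta_2$. The sOT barycenters are the images of Lebesgue measure on $[0,\bar\theta)$ under the measurable maps $z$ such that
\begin{equation}\label{eq:clip}
z(t)\text{ is a point of }h\mathbb Z\cap[y(t)-r,\,x(t)+r]\text{ nearest to }\lambda_1x(t)+\lambda_2y(t).
\end{equation}
The translate of $\beta_2$ by $-r$ is the unique barycenter if and only if $\ell=2r$ or $\lambda_1\ell>r-h/2$. The translate of $\beta_1$ by $r$ is the unique barycenter if and only if $\ell=2r$ or $\lambda_2\ell>r-h/2$.
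\end{theorem}

\begin{proof}
Points $x<y$ of the two supports can be joined through a row exactly when $y\le x+2r$. By the max-flow min-cut theorem, $\bar\theta$ is the least mass of a vertex cover of this bipartite graph. Given a cover, let $s$ be the largest point of the support of $\bb_1$ outside it, or take $s<-2r$ if there is none. The cover contains the points of $\bb_1$ in $(s,\infty)$ and those of $\bb_2$ in $(-\infty,s+2r]$. For every $s$ these points already form a cover, which proves the formula.

In a solution, every triple $(z,x,y)$ carrying mass has $x\le z\le y$, since otherwise projecting $z$ onto $[x,y]$ lowers the cost. Suppose that $\bb_1$ has unused mass at some $x'>x$. Move a small mass to the triple $(\max\{z,x'\},x',y)$. Neither distance increases and their sum decreases, so the cost decreases, a contradiction. Thus the transported part of $\bb_1$ is $\beta_1$. By symmetry, that of $\bb_2$ is $\beta_2$.

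Let $z(t)$ be the quantile function of a barycenter. By the monotone representation, $z\in[y-r,x+r]$, and the optimal cost is at least
\[
\int\big(\lambda_1(z-x)^2+\lambda_2(z-y)^2\big)dt=\int\big((z-\lambda_1x-\lambda_2y)^2+\lambda_1\lambda_2(y-x)^2\big)dt .
\]
Any map satisfying \eqref{eq:clip} takes values in $[x(t),y(t)]$, hence in $Z$. It defines a plan of mass $\bar\theta$ and minimizes this integrand pointwise. This proves the description of the barycenters.

Finally, $z\ge y-r$, so comparing means shows that the image of $z$ is the translate of $\beta_2$ only if $z=y-r$ almost everywhere. The point $y(t)-r$ is the only choice in \eqref{eq:clip} exactly when $y(t)-x(t)=2r$ or $\lambda_1(y(t)-x(t))>r-h/2$. The step function $y-x$ takes values in $[\ell,2r]$ and equals $\ell$ on an interval. This gives the first criterion, and the second is symmetric.
\end{proof}

\begin{remark}
In the setting of \cite[Theorem 4.2]{CNZ} we have $r=0.3$, $\ell\ge0.4$ and $\beta_j=\bb_j$. The two limits proved there are therefore attained exactly as soon as $\lambda_1\ge3/4$ or $\lambda_2\ge3/4$, respectively. By Theorem \ref{thm:line}, any $\gamma>0.51$ makes the penalized problem exact in that setting, for every mesh and all weights.
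\end{remark}

\section{Conclusion and Discussion}

For the truncated squared Euclidean cost, we have replaced the sufficiently large penalty in the equivalence theorem of \cite{CNZ} by its worst-case order. It is bounded on the line. In higher dimensions it is of order $N^{(d-1)/(d+1)}$ for sOT and two-marginal barycenters, and exponential for three or more marginals. In particular, no penalty polynomial in $N$ is exact for all planar barycenter problems.

Several questions remain. We have not determined the base of the exponential in Theorem \ref{thm:three}, nor whether the factor $d$ in Theorem \ref{thm:sot} is needed. Our lower bounds use specially placed points, and the threshold may be smaller on a uniform grid. The exponential example also relies on a prescribed support for the barycenter, and we do not know whether it has an analogue when the support is free.

\end{document}
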